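# A Posteriori Regularization with Random Noise: A Veto and an Exact Tail Criterion, with Application to Satellite Gravity Gradiometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the regularization level of a linear inverse problem with known noise level can be chosen from the data at a constant cost in mean square risk. If only the covariance of the noise is known, this is impossible. In the worst case over the noise distributions, every estimator is matched by one fixed linear filter, within the factor 2 and on all solid classes at once. If the noise coefficients in the singular basis are independent and identically distributed, with an atom or with monotone tails, a series criterion is necessary for any estimator. It is also sufficient under a concavity condition on either the singular values or the tails. For singular values of order $i^{-a}$ the criterion is a finite moment of order $4(1+a)$. For satellite gravity gradiometry it says that the noise is sub-Gaussian.

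**Key words.** Ill-posed problem, random noise, a posteriori parameter choice, oracle inequality, satellite gravity gradiometry.

## 1 Introduction

A gradiometer mission such as GOCE measures second derivatives of the gravitational potential at satellite altitude, while the potential is needed on the ground. Let the spheres $\Omega_R$ and $\Omega_r$ represent the earth and the orbit. The second radial derivative on $\Omega_r$ is $\Lambda F$, where $F$ is the potential on $\Omega_R$. The operator $\Lambda$ maps the $2n+1$ orthonormal spherical harmonics of degree $n$ on $\Omega_R$ to those on $\Omega_r$, multiplied by

$$\Lambda_n=e^{-\tau n}\,\frac{(n+1)(n+2)}{r^2},\qquad \tau=\ln\frac rR . \tag{1}$$

FREEDEN, PEREVERZEV (2001) consider the data $G^\varepsilon=\Lambda F+\varepsilon\xi$, where the weak random element $\xi$ is subject only to

$$\mathbb E(f,\xi)=0,\qquad \mathbb E\{(f,\xi)(g,\xi)\}=(f,g). \tag{2}$$

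For $F$ in the Sobolev space $\mathcal H_s(\Omega_R)$ they obtain the accuracy $O(\ln^{-s}\frac1\varepsilon)$ by Tikhonov wavelets with an a priori level. They note that, for fixed $\varepsilon$, the outcome depends strongly on the level, and they leave open the analysis of an a posteriori rule in the style of SCHOCK (1984). Behind this lies a general question. Can the data select the level as well as someone who knows $F$, and what must be assumed about the noise for that?

For Gaussian noise much is known. Oracle inequalities are due to CAVALIER et al. (2002), CAVALIER, GOLUBEV (2006) and GOLUBEV (2010), and the balancing principle is analysed by MATHÉ, PEREVERZEV (2006). TSYBAKOV (2000) shows that exponentially decaying simple singular values can force a logarithmic loss. For other noise, BARAUD (2000) gives sufficient moment conditions in direct regression, and AVERKAMP, HOUDRÉ (2003) study thresholding. HARRACH et al. (2020) and JAHN (2022a, 2022b) prove convergence in probability for discrepancy-type rules, and observe that particular rules can fail in mean square. These works do not decide which noise distributions allow *some* method to succeed.

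Our purpose is to decide this, for general operators with a singular-value decomposition. There are two answers.

*Under (2) alone there is a veto.* In the worst case over the noise distributions, one fixed linear filter matches any given estimator within the factor 2, simultaneously on all solid classes (Theorem 5.1). For ellipsoids this persists, with the factor 12, when the noise coefficients are independent (Theorem 5.2). This is a stochastic counterpart of the veto of BAKUSHINSKII (1984), although here the noise level is known.

*For independent, identically distributed coefficients there is an exact criterion.* Suppose their law has an atom or monotone tails. The mean square risk of the best level can be attained up to a constant precisely in the following cases (Corollary 4.3).

| Singular values | Necessary and sufficient condition on a coefficient $\zeta$ |
|---|---|
| $\sigma_i\asymp i^{-a}$, $a\ge0$ | $\mathbb E\lvert\zeta\rvert^{4(1+a)}<\infty$ |
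| gradiometry (1) | $\mathbb E e^{c\zeta^2}<\infty$ for some $c>0$ |
| $\sigma_i\asymp e^{-\tau i}$ | $\zeta$ is bounded |

Necessity holds for all estimators, even those that know the law. The general criterion (Theorem 4.2) also gives the unavoidable loss when these conditions fail.

Several tools are borrowed. Our rule is a penalized projection method of risk hull type (CAVALIER, GOLUBEV (2006)), and its success for Gaussian noise is essentially known. The truncation in Section 3 follows NAGAEV (1979), and the moment threshold is akin to the theorem of BAUM, KATZ (1965). Lemma 4.1 is a constrained risk inequality in the spirit of BROWN, LOW (1996). Noise distributed like the signal is a familiar device in Bayes estimation (cf. AKYOL et al. (2012)). For a *single* class, the optimality or near-optimality of linear methods is known in several settings (DONOHO et al. (1990), KRIVOSHEEV (2021)). The point of the veto is that one filter serves all classes.

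## 2 Filters and a posteriori levels

Let $\Lambda$ act between real separable Hilbert spaces, with $\Lambda u_i=\sigma_iv_i$ for orthonormal bases $\{u_i\}$, $\{v_i\}$ and $\sigma_1\ge\sigma_2\ge\dots>0$. We write

$$F_i=(F,u_i),\quad \xi_i=(v_i,\xi),\quad w_i=\sigma_i^{-2},\quad V_N=\sum_{i\le N}w_i,\quad b_N^2=\sum_{i>N}F_i^2 .$$

Observing $G^\varepsilon$ amounts to observing

$$y_i=F_i+\varepsilon\,\xi_i/\sigma_i,\qquad i=1,2,\dots,$$

and (2) says that the $\xi_i$ are centred and orthonormal. An *estimator* is any Borel function $T$ of $(y_i)$ with values in the solution space. It may depend on $\varepsilon$. We put $T_i=(T,u_i)$, and $\mathbb E_F$ is the expectation when the solution is $F$.

A *linear filter* is $F^\lambda=\sum\lambda_iy_iu_i$ with non-random $\lambda_i\in[0,1]$. For every noise satisfying (2),

$$\mathbb E_F\|F^\lambda-F\|^2=\sum_i\big[(1-\lambda_i)^2F_i^2+\varepsilon^2\lambda_i^2w_i\big]. \tag{3}$$

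The Tikhonov solution $F_j^\varepsilon$ of level $j$ has $\lambda_i=\sigma_i^2/(\sigma_i^2+\gamma_j^2)$, where we take $\gamma_j=2^{-j}$, $j\ge1$. The truncated solution $F^{[N]}=\sum_{i\le N}y_iu_i$ has risk $\varepsilon^2V_N+b_N^2$. Separating the indices with $\lambda_i\ge\frac12$ from the others gives

$$\min_{N\ge1}(\varepsilon^2V_N+b_N^2)\le\varepsilon^2w_1+4\inf_j\mathbb E_F\|F_j^\varepsilon-F\|^2 . \tag{4}$$

A *penalty* is a nondecreasing sequence $\rho_N\ge V_N$. We call it *attainable* if there are a constant $K$ and estimators $T=T_\varepsilon$ such that, for all $F$ and $\varepsilon$,

$$\mathbb E_F\|T-F\|^2\le K\min_{N\ge1}(\varepsilon^2\rho_N+b_N^2). \tag{5}$$

Thus a posteriori regularization without loss means that $\rho=V$ is attainable. Our candidate is $F^{[\hat N]}$, where $\hat N$ is the smallest minimizer of

$$N\mapsto 4M\varepsilon^2\rho_N-\sum_{i\le N}y_i^2 \tag{6}$$

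and $M>0$ is a constant.

In gradiometry we order the harmonics by decreasing singular value, which is eventually the order of the degrees. Since $\Lambda_{n+1}/\Lambda_n\to e^{-\tau}$, geometric summation gives

$$V_i\asymp n\Lambda_n^{-2},\qquad \sum_{l}\frac{(2l+1)\Lambda_l^2}{(\Lambda_l^2+\gamma^2)^2}\le C\gamma^{-2}\ln\frac1\gamma, \tag{7}$$

for $u_i$ of large degree $n$ and for $\gamma\le\frac12$. Here and below $C$ and $c$ denote generic positive constants.

## 3 An error estimate

In Sections 3 and 4 the $\xi_i$ are independent copies of a variable $\zeta$ with mean 0, variance 1 and law $\mu$. For a penalty $\rho$ put

$$d_i=\rho_i/w_i\ge1,\qquad W(x)=\sum_{i:\,d_i<x}w_i\in[0,\infty].$$

The *tail criterion* is that, for some $C_0>0$,

$$\sum_iw_i\,\mathbb E[\zeta^2;\ \zeta^2>C_0d_i]=\mathbb E\big[\zeta^2W(\zeta^2/C_0)\big]<\infty. \tag{8}$$

We shall also use one of two side conditions. In both, $A$ is a positive constant and $\phi$ is a nondecreasing concave function on $[0,\infty)$ with $\phi(0)=0$.

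- **(R1)** $\ln\rho_N\le A\phi(d_N)$ for large $N$, and $\phi(x)\le A\ln(2+W(x))$ for all $x\geq 0$.
- **(R2)** $\mathbb E|\zeta|^{2+\delta}<\infty$ for some $\delta>0$, and $A^{-1}\phi(x)\le-\ln\mathbb P(\zeta^2>x)\le A\phi(x)$ for large $x$.

Condition (R1) does not involve the noise. Condition (R2) does not involve the operator, and it covers the Gaussian and Laplace laws and Student laws of finite variance.

We begin with a pathwise estimate. Let

$$S_N=\sum_{i\le N}w_i\xi_i^2,\qquad H=\sup_N\,(S_N-M\rho_N)_+ ,$$

and suppose $H<\infty$. The function (6) is at least $2M\varepsilon^2\rho_N-2\|F\|^2-2\varepsilon^2H$, so $\hat N$ exists. The squared error is $\varepsilon^2S_{\hat N}+b_{\hat N}^2$. Fix any $N$.

If $\hat N\ge N$, minimality gives

$$4M\varepsilon^2\rho_{\hat N}\le4M\varepsilon^2\rho_N+\sum_{N<i\le\hat N}y_i^2\le4M\varepsilon^2\rho_N+2b_N^2+2\varepsilon^2(M\rho_{\hat N}+H).$$

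Hence $\varepsilon^2S_{\hat N}\le2M\varepsilon^2\rho_N+b_N^2+2\varepsilon^2H$, while $b_{\hat N}\le b_N$.

If $\hat N<N$, minimality gives $\sum_{\hat N<i\le N}y_i^2\le4M\varepsilon^2\rho_N$. Hence

$$b_{\hat N}^2\le b_N^2+8M\varepsilon^2\rho_N+2\varepsilon^2(S_N-S_{\hat N}).$$

In both cases

$$\|F^{[\hat N]}-F\|^2\le2b_N^2+10M\varepsilon^2\rho_N+2\varepsilon^2H. \tag{9}$$

It remains to show that $\mathbb EH<\infty$ for large $M$. For bounded $\zeta$ we simply have $H=0$. Otherwise assume (8) and one of (R1), (R2). We first find $A'>0$ and a nondecreasing concave $\varphi\not\equiv0$ with $\varphi(0)=0$ such that

$$B:=\mathbb E\big[\zeta^2e^{\varphi(\zeta^2)}\big]<\infty,\qquad\sum_N\rho_Ne^{-A'\varphi(C_0d_N)}<\infty. \tag{10}$$

Under (R1) take $\varphi(x)=\phi(x/C_0)/A$. Then $e^{\varphi(x)}\le2+W(x/C_0)$, so $B<\infty$ by (8). With $A'=3A^2$ the terms of the series are eventually at most $\rho_N^{-2}\le(Nw_1)^{-2}$.

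Under (R2), enlarge $C_0$ so that the tail bounds hold for $x\ge C_0$. This preserves (8). We have $\mathbb Ee^{\phi(\zeta^2)/(2A)}<\infty$, so Hölder's inequality gives $B<\infty$ for $\varphi=\theta\phi$ with small $\theta>0$. With $A'=A/\theta$ the terms of the series are at most

$$\rho_N\,\mathbb P(\zeta^2>C_0d_N)\le C_0^{-1}w_N\,\mathbb E[\zeta^2;\ \zeta^2>C_0d_N],$$

which is summable by (8). This proves (10).

Now let $X_i=w_i\xi_i^2\,\mathbf 1\{\xi_i^2\le C_0d_i\}$ and $S_N'=\sum_{i\le N}X_i$. Fix $N$ and put $\vartheta=\varphi(C_0d_N)/(C_0\rho_N)$. For $i\le N$ we have $X_i/w_N\le C_0d_N$ and $X_i/w_N\le\xi_i^2$. Concavity therefore gives

$$\vartheta X_i\le\varphi(X_i/w_N)\le\varphi(\xi_i^2).$$

From $e^x\le1+xe^x$ we get $\mathbb Ee^{\vartheta X_i}\le1+\vartheta Bw_i$. By independence, $\mathbb Ee^{\vartheta S_N'}\le e^{\vartheta B\rho_N}$. For $M\ge B+A'C_0$ it follows that

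$$\mathbb E(S_N'-M\rho_N)_+\le\vartheta^{-1}e^{-\vartheta(M-B)\rho_N}\le\frac{C_0}{\varphi(C_0)}\,\rho_Ne^{-A'\varphi(C_0d_N)}.$$

Finally,

$$H\le\sum_iw_i\xi_i^2\,\mathbf 1\{\xi_i^2>C_0d_i\}+\sum_N(S_N'-M\rho_N)_+ ,$$

and both sums have finite expectation by (8) and (10). Together with (9) this proves the following theorem.

**THEOREM 3.1.** *Suppose that $\zeta$ is bounded, or that (8) holds together with (R1) or (R2). Then, for every sufficiently large $M$, the estimator $F^{[\hat N]}$ satisfies (5).*

## 4 A lower estimate and the exact criterion

We call $\mu$ *regular* if it has an atom or if it has monotone tails. The latter means that, for some $x_1>0$, it has a density $p$ on $\{|x|\ge x_1\}$ that is nonincreasing in $|x|$ on each of the two half-lines. Every unimodal law and every discrete law is regular.

The idea of the lower estimate is that an estimator which recovers a large single coefficient must also reproduce a noise peak of the same size. Fix $T$ and $i$. Let $\Theta(x)$ be the random variable $\sigma_iT_i/\varepsilon$ obtained when $y_i=\varepsilon x/\sigma_i$ and all the other $y_l$ are pure noise. By independence, for $F=\varepsilon tu_i/\sigma_i$,

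$$\mathbb E_F(T_i-F_i)^2=\varepsilon^2w_i\int\mathbb E(\Theta(t+x)-t)^2\,d\mu(x). \tag{11}$$

Let $z_0\le z_1<z_2\le\infty$, and suppose that the integral in (11) is at most $\eta t^2$ whenever $z_1/2\le|t|\le2z_2$. The constants $\eta$ and $z_0$ will depend only on $\mu$. We claim that

$$\int\mathbb E\,\Theta(x)^2\,d\mu(x)\ge\tfrac1{16}\,\mathbb E[\zeta^2;\ z_1<|\zeta|\le z_2]. \tag{12}$$

For bounded $\zeta$ this is trivial once $z_0$ is large.

Suppose $\mu$ has an atom $x_0$ of mass $c_0$. Take $\eta=c_0/4$ and $z_0=2|x_0|+1$. For $z_1<|x|\le z_2$ the choice $t=x-x_0$ is admissible and gives $\mathbb E(\Theta(x)-t)^2\le t^2/4$. Hence $\mathbb E\,\Theta(x)^2\ge t^2/4\ge x^2/16$, which proves (12).

Suppose $\mu$ has monotone tails and unbounded support. Then $p\ge c_0>0$ on some interval $[x_0,x_0+1]$. Take $\eta=c_0/4$ and $z_0=2|x_0|+x_1+3$. Let $z=z_1-1+l$ with an integer $l\ge0$ and $z+1<z_2$. The choice $t=z-x_0$ is admissible, satisfies $t\ge(z+2)/2$, and gives

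$$\int_z^{z+1}\mathbb E(\Theta(x)-t)^2\,dx\le t^2/4 .$$

By the triangle inequality, $\int_z^{z+1}\mathbb E\,\Theta^2\,dx\ge t^2/4$. Monotonicity now yields

$$\int_z^{z+1}\mathbb E\,\Theta^2\,d\mu\ge p(z+1)\frac{(z+2)^2}{16}\ge\frac1{16}\int_{z+1}^{z+2}x^2\,d\mu .$$

The intervals $[-z-1,-z]$ are treated in the same way, with $t=-z-1-x_0$. Summing over $l$ proves (12). In view of (11) with $t=0$, we have shown the following.

**LEMMA 4.1.** *For regular $\mu$ there are $\eta,z_0>0$, depending only on $\mu$, with the following property. Let $z_0\le z_1<z_2\le\infty$. If an estimator satisfies $\mathbb E_F\|T-F\|^2\le\eta\|F\|^2$ for all $F=\varepsilon tu_i/\sigma_i$ with $z_1/2\le|t|\le2z_2$, then*

$$\mathbb E_0T_i^2\ge\tfrac1{16}\,\varepsilon^2w_i\,\mathbb E[\zeta^2;\ z_1<|\zeta|\le z_2].$$

Now assume (5). At $F=\varepsilon tu_i/\sigma_i$ the risk is at most $K\varepsilon^2\rho_i=Kd_it^{-2}\|F\|^2$. The lemma therefore applies with $z_2=\infty$ and $z_1^2=C_0d_i$, where $C_0=\max(z_0^2,4K/\eta)$. Summing over $i$ and using (5) at $F=0$, we find

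$$\sum_iw_i\,\mathbb E[\zeta^2;\ \zeta^2>C_0d_i]\le16\,\varepsilon^{-2}\,\mathbb E_0\|T\|^2\le16K\rho_1 .$$

This is (8). With Theorem 3.1 we obtain the criterion.

**THEOREM 4.2.** *Let $\mu$ be regular. For any singular values, every attainable penalty satisfies (8). If (R1) or (R2) holds, a penalty is attainable if and only if it satisfies (8), and it is then attained by the rule (6) with large $M$.*

We evaluate the criterion for $\rho=V$ in four cases.

If $\sigma_i\asymp i^{-a}$, then $d_i\asymp i$ and $W(x)\asymp x^{2a+1}$ for large $x$. Condition (R1) holds with $\phi(x)=\ln(1+x)$, and (8) reads $\mathbb E|\zeta|^{4a+4}<\infty$.

In gradiometry, (7) gives $d_i\asymp n$ and $\ln V_i\asymp n$, so $\ln W(x)\asymp x$ for large $x$. Condition (R1) holds with $\phi(x)=x$, and (8) says that $\mathbb Ee^{c\zeta^2}<\infty$ for some $c>0$.

If $\sigma_i\asymp e^{-\tau i}$, the $d_i$ are bounded and $W(x)=\infty$ for large $x$. Then (8) says that $\zeta$ is bounded.

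If $\zeta$ is Gaussian, (R2) holds with $\phi(x)=x$, and (8) says that $\sum w_ie^{-Cd_i}<\infty$ for some $C$. This implies $\ln V_i=\ln w_i+\ln d_i=O(d_i)$. Conversely, $\ln V_i=O(d_i)$ makes the series converge for large $C$, because $\sum w_iV_i^{-2}<\infty$.

**COROLLARY 4.3.** *Let $\mu$ be regular. The penalty $\rho=V$ is attainable*

1. *for $\sigma_i\asymp i^{-a}$, $a\ge0$, if and only if $\mathbb E|\zeta|^{4(1+a)}<\infty$;*
2. *for the gradiometry operator if and only if $\zeta$ is sub-Gaussian, that is, $\mathbb Ee^{c\zeta^2}<\infty$ for some $c>0$;*
3. *for $\sigma_i\asymp e^{-\tau i}$ if and only if $\zeta$ is bounded;*
4. *for Gaussian $\zeta$ and arbitrary singular values if and only if $\ln V_N=O(\sigma_N^2V_N)$.*

Gradiometry lies exactly on the boundary in the last statement. The multiplicity $2n+1$ is just large enough to offset the exponential decay of $\Lambda_n$.

For this operator the sub-Gaussian condition is already forced by more modest aims than (5). Let $F^{(n)}$ be the part of $F$ of degree $n$. For $b>0$ consider the class

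$$\mathcal A_b=\Big\{F:\ \sum_ne^{2bn}\|F^{(n)}\|^2\le1\Big\},$$

whose elements extend harmonically down to the radius $Re^{-b}$. By (7), the best a priori truncation has on $\mathcal A_b$ a risk of order

$$m_b(\varepsilon)=\min_n\big((n+1)\varepsilon^2\Lambda_n^{-2}+e^{-2bn}\big)=\varepsilon^{2b/(b+\tau)+o(1)}.$$

Fix $0<b_1<b_2$ and consider three statements.

- **(a)** $\zeta$ is sub-Gaussian.
- **(b)** Some estimator satisfies $\mathbb E_F\|T-F\|^2\le K\big(\varepsilon^2+\inf_j\mathbb E_F\|F_j^\varepsilon-F\|^2\big)$ for all $F$ and $\varepsilon$.
- **(c)** Some estimator has risk at most $Km_{b_l}(\varepsilon)$ on $\mathcal A_{b_l}$ for both $l=1,2$ and all small $\varepsilon$.

Assume (a). By Theorem 3.1 with $\rho=V$ and by (4), the estimator $\hat F=F^{[\hat N]}$ satisfies (b) and (c). Let $J$ be the first level with

$$\|F_J^\varepsilon-\hat F\|\le\inf_j\|F_j^\varepsilon-\hat F\|+\varepsilon .$$

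Then $\|F_J^\varepsilon-F\|\le\|F_j^\varepsilon-F\|+2\|\hat F-F\|+\varepsilon$ for every $j$. So (b) is also achieved by a Tikhonov solution with an a posteriori level.

Assume (b), and let $\mu$ be regular. Choose $\theta\ge1$ with $K\theta^{-4}\le\eta/2$. Let $u_i$ have large degree $n$, and choose $j$ with $\Lambda_n/(2\theta)<\gamma_j\le\Lambda_n/\theta$. By (3) and (7), the risk of $T$ at $F=\varepsilon tu_i/\Lambda_n$ is at most

$$\tfrac\eta2\|F\|^2+Cn\,\varepsilon^2\Lambda_n^{-2}.$$

Lemma 4.1 thus applies with $z_1=C'\sqrt n$ and $z_2=\infty$, for a large constant $C'$. Since $\mathbb E_0\|T\|^2<\infty$, we get $\mathbb P(|\zeta|>C'\sqrt n)\le C\Lambda_n^2$ for large $n$. This is (a).

Assume (c), and let $\mu$ be regular. Choose an integer $k\ge1$ with $128Ke^{-2b_1k}\le\eta$. For large $n$ set

$$\varepsilon=\frac{e^{-b_1(n+k)}\Lambda_{n+k}}{\sqrt{n+k+1}},\qquad z(n)=\frac{e^{-b_1n}\Lambda_n}{2\varepsilon}.$$

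Then $m_{b_1}(\varepsilon)\le2e^{-2b_1(n+k)}$, and $z(n)/\sqrt n$ has a positive limit. Let $u_i$ have degree $n$ and let $z(n)/4\le|t|\le2z(n)$. The function $F=\varepsilon tu_i/\Lambda_n$ lies in $\mathcal A_{b_1}$ and has $\|F\|^2\ge e^{-2b_1n}/64$. Its risk is therefore at most $\eta\|F\|^2$. Lemma 4.1 with $z_1=z(n)/2$ and $z_2=z(n)$, together with $0\in\mathcal A_{b_2}$, gives

$$\frac{e^{-2b_1n}}{256}\,\mathbb P\big(z(n)/2<|\zeta|\le z(n)\big)\le Km_{b_2}(\varepsilon)=\exp\Big(-\frac{2b_2(b_1+\tau)}{b_2+\tau}\,n+o(n)\Big).$$

Since $b_2(b_1+\tau)/(b_2+\tau)>b_1$, the probability is at most $e^{-cn}$ for large $n$. The intervals $(z(n)/2,z(n)]$ overlap and cover a half-line, so summation gives (a).

**THEOREM 4.4.** *For the gradiometry operator and independent noise coefficients with a common regular law, (a), (b) and (c) are equivalent. If they hold, the estimator in (b) can be taken to be $F_J^\varepsilon$ with an a posteriori level $J$.*

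## 5 Noise of which only the covariance is known

We return to the model (2) and put

$$\mathcal R_T(F)=\sup_\xi\mathbb E_F\|T-F\|^2,$$

where $\xi$ runs over all noises satisfying (2).

Divide the indices into finite blocks $B_n$ on which $\sigma_i$ is constant. These may be single indices or, on the sphere, the degrees. Let $F^{(n)}$ be the corresponding parts of $F$, and let $\omega_n=\varepsilon^2\sum_{i\in B_n}w_i$. A class is *solid* if, together with $F$, it contains every $F'$ with $\|F'^{(n)}\|\le\|F^{(n)}\|$ for all $n$. Sobolev balls, the classes $\mathcal A_b$ and bounds on degree variances are examples. For a nonnegative sequence $\alpha\in\ell^2$ put

$$\mathcal R_T[\alpha]=\sup\{\mathcal R_T(F):\ \|F^{(n)}\|\le\alpha_n\ \text{for all }n\}.$$

Take sequences $\alpha^1,\dots,\alpha^k$ with finite $\mathcal R_T[\alpha^j]$, a probability vector $\pi$, and an integer $N$. Define

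$$\bar\alpha_n^2=\sum_j\pi_j(\alpha_n^j)^2,\qquad\theta_n=\min\big(1,\sqrt{\omega_n}/\bar\alpha_n\big),$$

with $\theta_n=1$ if $\bar\alpha_n=0$. We construct a random solution $h$. Draw $j$ according to $\pi$. For $i\in B_n$ and $n\le N$ put $h_i=\pm\theta_n\alpha_n^j|B_n|^{-1/2}$, with independent fair signs. Put $h_i=0$ otherwise. The $h_i$ are centred and uncorrelated, and

$$\mathbb Eh_i^2\le\varepsilon^2w_i,\qquad\mathbb E\|h\|^2=\sum_{n\le N}\min(\bar\alpha_n^2,\omega_n).$$

Let $h'$ be an independent copy of $h$. Define the noise by $\varepsilon\xi_i/\sigma_i=h_i'+g_i$, where the $g_i$ are further independent centred Gaussian variables of variance $\varepsilon^2w_i-\mathbb Eh_i^2$. This noise satisfies (2) and is independent of $h$. The data $y_i=h_i+h_i'+g_i$ are symmetric in $h$ and $h'$. Hence

$$\sum_j\pi_j\mathcal R_T[\alpha^j]\ge\mathbb E\|T-h\|^2=\tfrac12\mathbb E\big(\|T-h\|^2+\|T-h'\|^2\big)\ge\tfrac14\mathbb E\|h-h'\|^2=\tfrac12\mathbb E\|h\|^2 .$$

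With

$$L_N(\lambda,\alpha)=\sum_{n\le N}\big[(1-\lambda_n)\alpha_n^2+\lambda_n\omega_n\big],\qquad 0\le\lambda_n\le1,$$

this inequality says that

$$\min_\lambda\sum_j\pi_j\big(L_N(\lambda,\alpha^j)-2\mathcal R_T[\alpha^j]\big)\le0\qquad\text{for every }\pi .$$

By von Neumann's minimax theorem, a single $\lambda$ satisfies $L_N(\lambda,\alpha^j)\le2\mathcal R_T[\alpha^j]$ for all $j$. Since $L_N$ increases with $N$, the closed sets $\{\lambda:L_N(\lambda,\alpha)\le2\mathcal R_T[\alpha]\}$ have the finite intersection property in the compact space $[0,1]^{\mathbb N}$. So one $\lambda$ satisfies

$$\sum_n\big[(1-\lambda_n)\alpha_n^2+\lambda_n\omega_n\big]\le2\mathcal R_T[\alpha]\qquad\text{for all }\alpha. \tag{13}$$

For $\alpha_n=\|F^{(n)}\|$ the left side dominates the risk (3) of the filter with weight $\lambda_n$ on $B_n$. If $\mathcal R_T(0)=\infty$, we simply take $\lambda=0$.

**THEOREM 5.1.** *For every $\varepsilon$ and every estimator $T$ there is a linear filter $F^\lambda$, constant on the blocks, such that for all solid classes $\mathcal K$ simultaneously*

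$$\sup_{F\in\mathcal K}\mathbb E_F\|F^\lambda-F\|^2\le2\sup_{F\in\mathcal K}\mathcal R_T(F).$$

On the sphere, with the degrees as blocks, $F^\lambda$ is the convolution of the data with one fixed radial basis function, whose symbol is $\lambda_n/\Lambda_n$.

In particular, no penalty is attainable uniformly over the model (2). Indeed, take single indices as blocks. Then (5) and (13), applied to sequences $\alpha$ with one large entry, force $\lambda_i=1$ for every $i$. The choice $\alpha=0$ then gives $\mathcal R_T(0)=\infty$.

The noise just constructed has dependent coefficients, but independence does not remove the veto. Let $\mathcal R_T^{\rm ind}$ be the supremum of the risk over noises satisfying (2) with independent coefficients, not necessarily identically distributed.

We first record a variant of Lemma 4.1. Let $t>0$ and $\pi_i=\varepsilon^2w_i/t^2<1$. Let $\varepsilon\xi_i/\sigma_i$ take each of the values $\pm t$ with probability $\pi_i/2$, and the value 0 otherwise. Suppose that the risk at both points $\pm tu_i$ is at most $\kappa^2(1-\pi_i)t^2$, with $0\le\kappa\le1$. Restrict to the event $\xi_i=0$ and argue as in the case of an atom. When $y_i=\pm t$ and the other coordinates are pure noise, the mean square of $T_i$ is then at least $(1-\kappa)^2t^2$. Consequently

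$$\mathbb E_0T_i^2\ge(1-\kappa)^2\varepsilon^2w_i . \tag{14}$$

Let $I$ be the set of those $i$ for which some $t_i>0$ satisfies $\mathcal R_T^{\rm ind}(\pm t_iu_i)\le t_i^2/8$ for both signs. Under Gaussian noise, the two-point bound shows that one of the risks at $\pm tu_i$ is at least

$$t^2\,\mathbb P\big(|Z|>\sigma_it/\varepsilon\big),$$

where $Z$ is standard normal. Since $\mathbb P(|Z|>\sqrt2)>\frac18$, we have $t_i^2>2\varepsilon^2w_i$, that is, $\pi_i<\frac12$.

Use the three-point laws for all $i\in I$ at once, and Gaussian laws elsewhere. Then (14) with $\kappa=\frac12$ gives

$$\varepsilon^2\sum_{i\in I}w_i\le4\mathcal R_T^{\rm ind}(0).$$

Now let $\mathcal E=\{F:\sum F_i^2/a_i^2\le1\}$ be any ellipsoid with semi-axes $a_i>0$. For $i\notin I$ the definition of $I$ gives $a_i^2\le8\sup_{\mathcal E}\mathcal R_T^{\rm ind}$. The projection onto the indices in $I$ has squared bias at most $\sup_{i\notin I}a_i^2$ on $\mathcal E$. Adding bias and variance proves the next theorem.

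**THEOREM 5.2.** *For every $\varepsilon$ and every estimator $T$ there is a fixed index set $I$ such that, for all ellipsoids $\mathcal E$ with axes along the $u_i$ simultaneously,*

$$\sup_{F\in\mathcal E}\mathbb E_F\Big\|\sum_{i\in I}y_iu_i-F\Big\|^2\le12\sup_{F\in\mathcal E}\mathcal R_T^{\rm ind}(F).$$

## 6 Final Discussion

Theorem 5.1 answers the question left open by Freeden and Pereverzev within their noise model. In whatever way a discrepancy principle is made meaningful under (2), it defines an estimator. In worst-case mean square risk on solid classes, it therefore gains at most the factor 2 over a filter chosen in advance.

On Sobolev balls their a priori family cannot be improved even in the leading constant without a cost elsewhere. Let $L=\ln\frac1\varepsilon$ and $0<p<1$, and equip $\mathcal H_s(\Omega_R)$, $s>0$, with the weights $(n+\frac12)^s$. Consider the Tikhonov solution with parameter $\gamma=\varepsilon^p$. By (7), its risk at $F=0$ is at most $\varepsilon^{2-2p+o(1)}$. Splitting the bias at the degree $p'L/\tau$, with $p'<p$, and letting $p'\to p$ shows that its risk on the unit ball is at most

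$$(1+o(1))\Big(\frac{\tau}{pL}\Big)^{2s}.$$

Suppose that $\mathcal R_T^{\rm ind}$ obeys the same bound on the unit ball. Apply (14) at the degree $n=\lfloor p'L/\tau\rfloor$ with $t=(n+\frac12)^{-s}$. Here $\pi_i\to0$, and we may take $\kappa\to(p'/p)^s<1$. Letting $p'\to p$, we obtain

$$\mathcal R_T^{\rm ind}(0)\ge\varepsilon^{2-2p+o(1)}.$$

Thus the exponent $p$ describes an exact trade-off between rough and very smooth potentials.

For a known noise law with heavy tails, Theorem 4.2 gives the price of choosing the level from the data. Consider penalties with $\rho_i\asymp D_n\Lambda_n^{-2}$ at degree $n$, so that $D_n=n$ means no loss. Under (R2) the criterion is

$$\sum_nn^{-3}e^{2\tau n}\,\mathbb E[\zeta^2;\ \zeta^2>C_0D_n]<\infty\qquad\text{for some }C_0 .$$

For Laplace noise, $D_n=n^\kappa$ is attainable if and only if $\kappa\ge2$. For Student noise with $q>2$ degrees of freedom, $D_n=e^{\kappa n}$ is attainable if and only if $\kappa\ge4\tau/(q-2)$. In the latter case the penalty must grow at least at the exponential rate of the ideal variance for an orbit of radius $R(r/R)^{q/(q-2)}$. For $R=6378$ km and $r-R=250$ km this gives the following equivalent altitudes.

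| Noise coefficients | Equivalent altitude [km] |
|---|---|
| sub-Gaussian | 250 |
| Student, $q=10$ | 314 |
| Student, $q=6$ | 379 |
| Student, $q=4$ | 510 |
| Student, $q=3$ | 780 |

All our results concern the mean square risk, so they do not conflict with the convergence in probability proved by HARRACH et al. (2020) and JAHN (2022a, 2022b). Independence always refers to the coefficients in the singular basis. We make no claim of necessity for laws that have neither an atom nor monotone tails, and we do not claim that the constants 2 and 12 are best possible.
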